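# Minimal Allocation of Water and Sanitation Facilities From One Survey of Cases Under Monotone Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Chen, Yu and Kang estimate the smallest fraction of households that need water, sanitation, and hygiene (WASH) facilities to meet a disease target. They leave open which households to choose, expecting this to require data on household interactions. We show that one list of who was sick is enough. If each sick household receives a facility with probability $\rho$, the next-season risk of every household falls by at least the fraction $\rho$, up to an explicit term for external shocks. This holds in every finite population, for any unknown network, any persistent heterogeneity, and any monotone mechanism of contagion. We assume that transmission randomness is independent across households, that shocks are Poisson, that seasons are independent and identically distributed, and that a working facility protects fully. The shock term is zero without shocks, and in standard network epidemics its sum over households is controlled by the imported share of cases and the variance of the case count. No rule based on one survey gives the same guarantee with fewer facilities. We also find the exact shock-free guarantee of every rule that allocates by order of infection. The main tool is a resampling inequality for decision trees.

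**Keywords:** Causal inference, Contagion, Decision tree, Herd protection, Interference, Optimal treatment rule

## 1 Introduction

### 1.1 Motivation: Which Households Should Receive a Facility?

Programs against communicable disease often start from a target, such as cutting the incidence of severe diarrhea by 75%, and seek the fewest resources that reach it. Park et al. (2021) formalized this for WASH facilities in Senegal. Their optimal minimal allocation rule (OMAR) gives the smallest coverage that meets the target in a census block, counting both direct and spillover effects. It treats all households in a block alike. Park et al. suggest that choosing among households would need interaction data and a model for the interactions.

An obvious alternative is to serve the households that were recently sick. Its difficulty is regression to the mean. Suppose every household has risk $p=0.1$ per season and a fraction $\rho$ of the sick receive facilities. Nine in ten recipients would have been healthy next season anyway, so direct protection lowers risk by only $\rho p^2$. Any further gain must come from spillovers through a network that nobody has measured. The recipients also come from a single outbreak, so they may be clustered in the wrong part of that network.

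This paper shows that, for a disease sustained by transmission, spillovers make up the whole loss from regression to the mean. Up to a term for external shocks, risk falls by at least $\rho p$. Each facility then averts at least one expected case in the next season.

### 1.2 Prior Works & Our Contribution

Policy learning under interference estimates the value of an allocation from variation in treatment. Park et al. (2021) assume overlap, bounded blocks, and a form of stratified interference (Hudgens and Halloran, 2008). Viviano (2021) uses network information. Dal Torrione et al. (2026) learn covariate-based household probabilities that meet a target, using known propensity scores, positivity, and bounded clusters. We use no treatment variation. Instead we assume that interference works through illness, which Ogburn and VanderWeele (2014) call interference by contagion.

Targeting past cases is an old idea. It appears in Hethcote and Yorke (1984), and Yamin et al. (2014) support it for influenza with simulations and medical records. Protecting *all* past cases mimics disease-induced herd immunity (Ferrari et al., 2006; Britton et al., 2020). The closest guarantees that need no contact rates are those of Britton (2001) and Delmas et al. (2022). Both obtain herd immunity from type-specific attack rates or prevalences, in large-population models with observed types.

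Our proof builds on the hybrid argument behind the OSSS inequality of O'Donnell et al. (2005), which Duminil-Copin et al. (2019) and Hutchcroft (2020) applied to percolation. Vanneuville (2023) gives a related comparison for a deterministic, uniform thinning of Bernoulli percolation. Our thinning is random and dependent, because it is confined to an earlier outbreak. The new step is to run the hybrid argument against a weight that depends on that outbreak.

Under the assumptions of Section 2, we prove the following.

1. Treating each case with probability $\rho$ multiplies every household's risk by at most $1-\rho$, apart from an additive shock term (Theorem 3.1). No risks are estimated.
2. For rules that work through the cases in order, the guarantee is the running minimum of the treatment probabilities (Theorem 3.2).
3. In shock-free models, the first rule is minimal among all one-survey rules, and the running minimum cannot be improved for rank-based rules (Theorem 3.3).
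4. At every risk level, there are large populations in which full knowledge of the model saves at most half of the facilities, asymptotically (Proposition 4.1).

To our knowledge, these are the first guarantees for partial coverage of past cases that hold on arbitrary finite networks. One limitation is that they average over both seasons. Section 5 gives a high-probability version for many independent blocks.

## 2 Setup

### 2.1 Review: Notation, Interference, and Potential Outbreaks

Let $V$ be a set of $n$ households, which may be one block or a whole country. Let $A_j=1$ if household $j$ receives a working facility, and let $R=\{j:A_j=1\}$ be the *protected* set. A protected household neither falls ill nor transmits. Imperfect facilities are considered in Sections 3.2 and 5.

The potential outbreak $I(R)\subseteq V\setminus R$ is the set of households that would be sick during a season if $R$ were protected. The survey records $I=I(\emptyset)$ for one season. Write $S=|I|$, and let $Y_j=\mathbb 1(j\notin I)$ indicate that $j$ is disease-free.

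A season has two kinds of random input. The *emission* $Z_v$ describes what household $v$ would do if sick, such as whom it contacts, when, and how much it sheds. The *shocks* $\Pi$ are aggravating events that arise independently of illness in $V$, such as introductions, floods, or temporary lapses in resistance. All spaces are standard Borel and all functions are measurable.

### 2.2 Assumptions on Contagion

**(A1) Independent Inputs:** $\Pi$ and the $Z_v$, $v\in V$, are mutually independent, and $\Pi$ is a Poisson process with finite intensity measure $\nu$.

**(A2) Monotone Contagion:** Each household has an exposure function $\varphi_j(\Pi,U,Z_U)\in\{0,1\}$, for $U\subseteq V\setminus\{j\}$, which does not decrease when households are added to $U$ or points are added to $\Pi$. The set $I(R)$ is built from $U=\emptyset$ by repeatedly adding some $j\notin R\cup U$ with $\varphi_j(\Pi,U,Z_U)=1$, until none remains.

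**(A3) Repeated Seasons:** Seasons share the same exposure functions and have independent, identically distributed inputs.

In words, $\varphi_j$ says whether the shocks and the emissions of the sick households $U$ suffice to infect $j$. The final set does not depend on the order of additions (Section A.1).

The functions $\varphi_j$ and the laws of the $Z_v$ are unknown and may all differ. They absorb the network, existing facilities, and every persistent trait, measured or not. The model covers:

- network epidemics with arbitrary infectious periods and arbitrary dependence among a household's outgoing contacts;
- infection by accumulated dose, with household-specific thresholds;
- water sources whose contamination is any increasing function of the emissions;
- the contact process with reinfection, where "sick" means infected at some time in the season.

Stratified interference and overlap are not assumed. We call a model *shock-free* if $\nu=0$. Outbreaks then start from *carriers*, which are households with $\varphi_j\equiv1$.

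### 2.3 Problem Statement

Let $p_j(c)$ be the risk of household $j$ when nobody is protected and the shock intensity is $c\nu$. Put $p_j=p_j(1)$ and

$$\Delta_j(\rho)=p_j(1+\rho)-p_j. \tag{1}$$

This is the extra baseline risk if shocks became $1+\rho$ times as frequent. It is small when outbreak size is set by transmission rather than by the supply of shocks.

A rule maps the survey to a random set $R$. Let $r_j(c)$ be the probability that $j$ is sick in the next season, when that season has shock intensity $c\nu$, and put $r_j=r_j(1)$. Given a target reduction $\rho\in[0,1]$, we seek the cheapest rule with $r_j\le(1-\rho)p_j$ in every shock-free model, together with a bound on its error when shocks are present.

The *case rule* with parameter $\rho$ protects each member of $I$ independently with probability $\rho$, and protects nobody else.

## 3 The Minimal Allocation Rule From One Survey

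### 3.1 Two Limiting Cases

Existing ideas handle the two ends of the range of $\rho$. At $\rho=1$, the emissions of the healthy households were never used and can serve for the next season. The cases of both seasons then lie inside one outbreak driven by both seasons' shocks, so $r_j+p_j\le p_j(2)$. This is the usual argument for disease-induced immunity. One could apply it to a random fraction of blocks, but it requires finding and fully protecting every case in those blocks.

At the other end, let $x_j(R)$ be the risk of $j$ when $R\setminus\{j\}$ is protected. In a shock-free model, the desired bound reads, to first order in $\rho$,

$$p_j(1-p_j)\le\sum_{v}p_v\{x_j(\emptyset)-x_j(\{v\})\}. \tag{2}$$

This follows from the OSSS inequality, since building the outbreak reads $Z_v$ with probability $p_v$. But (2) cannot simply be integrated in $\rho$. Once some survey cases are protected, the remaining ones are not a fresh outbreak in the protected population.

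### 3.2 A Direct Approach Via Resampling

**Theorem 3.1.** *Suppose (A1)–(A3) hold. For every $\rho\in[0,1]$ and every household $j$, the case rule satisfies*

$$r_j\le(1-\rho)p_j+\Delta_j(\rho). \tag{3}$$

*Consequently, the expected number of cases averted is at least $E|R|-\sum_j\Delta_j(\rho)$.*

The proof rests on a general inequality. Let $\omega=(\omega_v)_{v\in V}$ have independent coordinates, and let $\omega'$ be an independent copy. A decision tree reads distinct coordinates $v_1,\dots,v_\sigma$ of $\omega$, deciding whether to stop and what to read next from the values already read. After its $k$th reading, it outputs $B_k\in\{0,1\}$ as a function of the first $k$ values. Let $a_k$ be the conditional probability that $B_k=1$ given the first $k-1$ values. With $\bot$ an extra symbol, define

$$u_v=\begin{cases}\bot& v=v_k\text{ and }B_k=1,\\ \omega'_v& v=v_k\text{ and }B_k=0,\\ \omega_v& v\text{ is not read.}\end{cases}$$

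**Lemma 3.1** (Resampling Lemma). *Let $f$ be a bounded function that does not increase when a coordinate is replaced by $\bot$. Let $w(\omega)\in[0,1]$ satisfy $w\ge1-a_k$ for all $k\le\sigma$. Then*

$$E\{w(\omega)f(u)\}\le E\{w(\omega)f(\omega)\}.$$

In our application, $\bot$ means protection, $f$ indicates that $j$ is exposed, and $w$ is the probability that $j$ is left unprotected. Resampling an emission can move an exposure of $j$ from an outcome with weight $1-\rho$ to one with weight $1$. Erasing that emission with probability $\rho$ pays for the move.

The lemma also covers adaptive and imperfect rules. Let $\omega_v=(Z_v,\xi_v)$, where the $\xi_v$ are independent uniform variables used for randomization. List the survey cases as $v_1,\dots,v_S$, in an order allowed by (A2) in which $v_k$ is a function of the history $H_{k-1}=(\Pi,\omega_{v_1},\dots,\omega_{v_{k-1}})$. Choosing the exposed household with the smallest index always gives such an order. In the usual timed epidemic models, so does the order of infection.

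A *sequential rule* protects only cases, and determines $A_{v_k}$ from $H_{k-1}$ and $\omega_{v_k}$. Let $a_k=P(A_{v_k}=1\mid H_{k-1})$, and let $K_j$ be the position of $j$ in the list.

**Theorem 3.2.** *Suppose (A1)–(A3) hold. Fix $\rho\in[0,1]$ and $c\ge1-\rho$, and put $b_k=\min(\rho,a_1,\dots,a_k)$. Every sequential rule satisfies*

$$r_j(c)\le p_j(c+\rho)-E\{b_{K_j}\mathbb 1(j\in I)\}. \tag{4}$$

*In particular, if $\rho\ge a_1\ge a_2\ge\cdots$, then $r_j+P(A_j=1)\le p_j+\Delta_j(\rho)$.*

We make three remarks. First, the last statement covers a program that serves cases in order, each with probability $\rho$, until its budget runs out. Second, taking $c=1-\rho$ shows that the shock term disappears if shocks also fall by the fraction $\rho$.

Third, households may be missed by the survey, illness may go unnoticed, and facilities may fail completely. These events may depend arbitrarily on the household's own $\omega_v$, so that mild cases can be harder to find. If each sick household still ends up protected with probability at least $\rho$, then $b_k=\rho$ and (3) holds.

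### 3.3 Controlling Shocks and Seasonal Variation

Some shock term is necessary. An isolated household infected only by introductions has $r_j=p_j(1-\rho p_j)$. The right side of (3) is then $p_j-O(p_j^2)$, so the bound is correct to first order.

For standard network epidemics, the shock term can be bounded without knowing the network. Call a model a *network epidemic* if the following hold.

- The shocks are introductions, and household $k$ receives a Poisson number of them with mean $h_k$.
- Each $Z_v$ is a vector of independent real variables, and determines a set $N_v\subseteq V$ that is increasing in $Z_v$.
- Household $j$ is exposed exactly when it receives an introduction or belongs to $N_v$ for some sick $v$.

**Proposition 3.1.** *In a network epidemic with $h_k\le\varepsilon p_k$ for all $k$,*

$$\Delta_j(\rho)\le\rho\,\varepsilon\sum_k\operatorname{Cov}(Y_j,Y_k),\qquad \sum_j\Delta_j(\rho)\le\rho\,\varepsilon\operatorname{Var}(S).$$

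Here $\varepsilon$ bounds the number of introductions per case. The case rule therefore averts at least $1-\varepsilon\operatorname{Var}(S)/E(S)$ expected cases per expected facility.

Seasons may also differ in overall severity. Suppose the exposure functions are nondecreasing in a real parameter $W$, drawn independently from one law in each season and independently of the other inputs. Let $m(W)=E(S\mid W)$ and suppose $E(S)>0$. Its Gini coefficient is $G=E|m(W)-m(W')|/\{2E(S)\}$, where $W'$ is an independent copy of $W$.

**Proposition 3.2.** *Suppose (A1) and (A2) hold at each severity, and the inputs are independent and identically distributed across seasons. With all risks averaged over severity, the case rule satisfies*

$$\sum_j r_j\le\{1-\rho(1-G)\}E(S)+\sum_j\Delta_j(\rho).$$

*Equality holds if each $\varphi_j$ depends on $W$ alone.*

### 3.4 Optimality

**Theorem 3.3.** *Consider the shock-free models on $V$ that satisfy (A1)–(A3).*

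*(a) Suppose a rule, which may be any randomized function of the list of cases, achieves $\sum_jr_j\le(1-\rho)\sum_jp_j$ in all these models. Then, for every list $I$, it uses at least $\rho|I|$ facilities on average. If it achieves $r_j\le(1-\rho)p_j$ for all $j$, it protects each listed case with probability at least $\rho$.*

*(b) If a rule with the guarantee on $\sum_j r_j$ uses the survey only through $S$, it uses at least $\rho n$ facilities on average whenever $S\ge1$.*

*(c) Suppose a rule protects the $k$th case independently with a fixed probability $a_k$. For each $k\le n$ and $\delta\in(0,1)$, there is a model with a household $j$ that has $p_j>0$, has rank $k$ whenever it is sick, and satisfies*

$$p_j-r_j\le\{\min(a_1,\dots,a_k)+\delta\}p_j.$$

*Hence $r_j+P(A_j=1)\le p_j$ holds for all these models and all $j$ if and only if $a_1\ge\cdots\ge a_n$.*

Part (a) says that the case rule solves the problem of Section 2.3 for every survey result. Part (b) applies to uniform block coverage, and to rules that distinguish households only by fixed covariates. For the same worst-case guarantee, these need at least $n/S$ times as many facilities. Part (c) says that favoring early cases is safe, while favoring late cases is not.

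## 4 Example: Homogeneous Mixing

The lower bound in Theorem 3.3(a) comes from populations whose risk is concentrated on the observed cases. One might hope that knowing the model would save far more when all risks are small. In the worst case, it saves at most a factor of two.

Fix $p\in(0,1)$ and put $\lambda=-\log(1-p)/p$. Let each sick household infect each other household independently with probability $\lambda/n$, and let $h_k=n^{-1/2}$.

**Proposition 4.1.** *In this network epidemic, $p_j(c)\to p$ for every $c>0$. Uniformly over sets $R$, protecting $R$ averts at most $2|R|+o(n)$ expected cases.*

Thus $\Delta_j(\rho)\to0$, and the case rule asymptotically meets the target with $\rho pn+o(n)$ expected facilities. Any allocation made before the season, even with full knowledge of the model, needs at least $\rho pn/2-o(n)$. Disjoint unions give the same conclusion for any finite set of risk levels.

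## 5 Consequences for the Allocation of WASH Facilities

Throughout this section, (A1)–(A3) hold.

**Finding 1: The coverage needed is the gap between the target and the current outcome.**

Park et al. (2021) set an absolute target $\mathcal T$ for the disease-free share and assume partial interference. Accordingly, suppose $V$ splits into blocks of at most $M$ households, with separate shocks and no transmission between blocks. Fix $\delta\in(0,1)$, put $e=\{M\log(2/\delta)/(2n)\}^{1/2}$, and suppose $e\le1-\mathcal T$. With $\bar Y=1-S/n$, choose $\hat\rho$ by

$$1-\hat\rho=\min\Big\{1,\ \frac{1-\mathcal T-e}{1-\bar Y+e}\Big\}.$$

**Corollary 5.1.** *Under the case rule with parameter $\hat\rho$, the next season's disease-free share is at least $\mathcal T-n^{-1}\sum_j\Delta_j(\hat\rho)$ with probability at least $1-\delta$. Given the survey, the expected coverage is at most $(\mathcal T-\bar Y+2e)_+$.*

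For scale, Park et al. report a disease-free share of 0.689 and consider targets up to 0.73, a gap of 4.1% of households. A 75% reduction would call for covering 23.3%. These figures are arithmetic under our assumptions, including a complete list of cases and full protection. They are not estimates for Senegal.

**Finding 2: At low risk, spillovers alone deliver nearly the whole guarantee.**

**Corollary 5.2.** *Suppose a facility stops onward transmission but gives its owner no protection. Under the case rule, the risk of $j$ is at most $p_j-\rho p_j(1-p_j)+\Delta_j(\rho)$.*

**Finding 3: Up to the shock term, a repeated program uses no more facilities than one season has cases.**

**Corollary 5.3.** *Apply the case rule after each of $L$ seasons, keeping all earlier facilities. Let $r_{j,L}$ be the resulting risk, and let $\tau_{j,L}$ be the probability that $j$ has a facility. Then*

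$$r_{j,L}+\tau_{j,L}\le p_j(1+L\rho),\qquad r_{j,L}\le\frac{p_j(1+L\rho)}{1+L\rho},$$

*where $p_j(\cdot)$ is the baseline risk function of Section 2.3. In a shock-free model, $r_{j,L}\le(1-\rho)^Lp_j$.*

## 6 Discussion

We have shown that one realized outbreak is enough to choose households under monotone contagion. The resulting rule needs no network, outcome regression, or propensity score, and no one-survey rule gives its shock-free guarantee more cheaply.

The assumptions limit where it applies. If illness is driven mainly by external shocks, $\Delta_j$ is large and the bound says little. Immunity that carries over between seasons violates (A3). Behavior that lets one household's illness protect another violates (A2). We allow facilities to fail completely at random, but do not treat facilities that only reduce doses.

Finally, minimality is a worst-case property. On a particular known network, protecting a bottleneck can be far cheaper. How much a second or third survey improves the guarantee for general monotone contagion remains open.

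# Supplementary Material

Section A records basic properties of the model. Section B contains the proofs.

## A Details of the Main Paper

### A.1 Order Independence, Monotonicity, and Exposure

Let $U$ be the final set of one run of the construction in (A2). Suppose another run has reached $U'\subseteq U$ and next adds $j$. If $j\notin U$, then $\varphi_j(\Pi,U,Z_U)\ge\varphi_j(\Pi,U',Z_{U'})=1$, contradicting that $U$ is final. Hence every run stays inside $U$, and all runs end at the same set. The same induction shows that $I(R)$ decreases in $R$ and increases in $\Pi$.

Let $u$ be a vector whose $v$th coordinate is either a value of $\omega_v$ or $\bot$. Protect $j$ and all households with $u_v=\bot$, and let $U$ be the resulting outbreak. Define the *exposure* of $j$ as

$$X_j(\Pi,u)=\varphi_j(\Pi,U,Z_U),$$

with the emissions taken from $u$. It increases in $\Pi$, and does not increase when a coordinate is replaced by $\bot$. By postponing the addition of $j$ as long as possible, we see that an unprotected $j$ is sick exactly when $X_j=1$.

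## B Proof of Lemmas and Theorems

### B.1 Useful Lemmas

**Lemma B.1.** *Let $t\in[0,1]$, and let $\Pi$ and $\Pi'$ be independent Poisson processes with finite intensities $\nu$ and $t\nu$. If $f$ is bounded and increasing and $w$ takes values in $[t,1]$, then $E\{w(\Pi)f(\Pi')\}\le E\{w(\Pi)f(\Pi)\}$.*

The next lemma allows the mechanism to change between seasons.

**Lemma B.2.** *In the setting of Theorem 3.2, let the next season use different exposure functions $\tilde\varphi_j$ that satisfy (A2), with baseline risks $\tilde p_j(\cdot)$. Let $\tilde I$ be the outbreak that these functions produce from the survey season's inputs, with nobody protected. Then*

$$r_j(c)\le\tilde p_j(c+\rho)-E\{b_{K_j}\mathbb 1(j\in I\cap\tilde I)\}.$$

### B.2 Proof of Lemma 3.1

Let $u^k$ agree with $u$ on $v_1,\dots,v_{k\wedge\sigma}$ and with $\omega$ elsewhere. Then $u^0=\omega$ and $u^n=u$. It suffices to show, for each $k$ and $v$, that

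$$E\big[\mathbb 1_F\,w\,\{f(u^{k-1})-f(u^k)\}\big]\ge0,\qquad F=\{\sigma\ge k,\ v_k=v\}. \tag{5}$$

Let $\mathcal H$ be generated by the coordinates of $\omega$ and $\omega'$ other than the $v$th. The tree can be run until it stops or selects $v$ without reading $\omega_v$. Hence $F\in\mathcal H$. On $F$, the number $a_k$ is $\mathcal H$-measurable. So are the coordinates of $u^{k-1}$ other than the $v$th, and $u^k$ has the same values there.

On $F$, let $g(z)$ be the value of $f$ with those coordinates fixed and with $z$ at $v$. Put $d(z)=g(z)-g(\bot)\ge0$, and let $\bar d$ be its integral under the law of $\omega_v$. Then

$$f(u^{k-1})-f(u^k)=d(\omega_v)-(1-B_k)\,d(\omega_v').$$

Since $w\ge1-a_k$ on $F$,

$$E\{w\,d(\omega_v)\mid\mathcal H\}\ge(1-a_k)\bar d.$$

Given $\mathcal H$, the variable $B_k$ is a function of $\omega_v$ with mean $a_k$, and $\omega'_v$ is independent of $\omega_v$. Since $w\le1$,

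$$E\{w(1-B_k)\,d(\omega'_v)\mid\mathcal H\}\le(1-a_k)\bar d.$$

Subtracting proves (5). Summing over $v$ and $k$ proves the lemma. ∎

### B.3 Proof of Lemma B.1

Give every point of $\Pi$ and $\Pi'$ an independent uniform label in $(0,1)$. Let $\Pi_s$ consist of the points of $\Pi$ with label above $s$ and the points of $\Pi'$ with label below $s$. Put $D_xf(\mu)=f(\mu+\delta_x)-f(\mu)\ge0$. As $s$ increases, $\Pi_s$ passes from $\Pi$ to $\Pi'$ one point at a time. Therefore, almost surely,

$$f(\Pi')-f(\Pi)=\sum_{(x,s)\in\Pi'}D_xf(\Pi_s)-\sum_{(x,s)\in\Pi}D_xf(\Pi_s).$$

Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\eta$ with intensity $\Lambda$ satisfies $E\sum_{y\in\eta}g(y,\eta)=\int E\,g(y,\eta+\delta_y)\,\Lambda(dy)$ for $g\ge0$. Multiply the display by $w(\Pi)$ and apply the formula to each sum. Adding a point with label $s$ leaves $\Pi_s$ unchanged, so

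$$E[w(\Pi)\{f(\Pi')-f(\Pi)\}]=\int_0^1\!\!\int E\big[\{t\,w(\Pi)-w(\Pi+\delta_x)\}D_xf(\Pi_s)\big]\,\nu(dx)\,ds.$$

The integrand is nonpositive because $t\,w(\Pi)\le t\le w(\Pi+\delta_x)$. ∎

### B.4 Proof of Lemma B.2

Fix $j$, and write $\tilde X_j$ for its exposure under $\tilde\varphi$.

*Step 1: Stop before $j$.* Read the survey cases in order, stopping just before $j$ is read or when the list ends. Thus $\sigma=K_j-1$ if $j\in I$, and $\sigma=S$ otherwise. Put

$$D=\{v_1,\dots,v_\sigma\},\qquad w=1-b_{K_j}\mathbb 1(j\in I).$$

The stopped history $H_\sigma$ determines $R\cap D$, the event $\{j\in I\}$, and $w$. Since $b_k$ is nonincreasing, we have

$$1-\rho\le w\le1,\qquad w\ge1-a_k\ \ (k\le\sigma),\qquad E(1-A_j\mid H_\sigma)\le w. \tag{6}$$

Let $\tilde x_j(Q)$ be the probability that $j$ is exposed in an independent season with shock intensity $c\nu$ and protected set $Q$. It decreases in $Q$. Hence

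$$r_j(c)=E\{(1-A_j)\tilde x_j(R)\}\le E\{(1-A_j)\tilde x_j(R\cap D)\}\le E\{w\,\tilde x_j(R\cap D)\}. \tag{7}$$

*Step 2: Build the next season.* Independently of everything else, take a copy $\omega'$ of $\omega$ and Poisson processes $\Pi'$ and $\Pi''$ with intensities $(1-\rho)\nu$ and $(c-1+\rho)\nu$. Let $\omega''$ equal $\omega'$ on $D$ and $\omega$ off $D$.

For any fixed sequence of households, the event that exactly this sequence is read depends only on $\Pi$ and the coordinates of $\omega$ in that sequence. Thus, given $H_\sigma$, the pair $(\Pi'+\Pi'',\omega'')$ has the law of a season's inputs at shock intensity $c\nu$. Let $u$ be $\omega''$ with the coordinates in $R\cap D$ replaced by $\bot$. Then

$$E\{w\,\tilde x_j(R\cap D)\}=E\{w\,\tilde X_j(\Pi'+\Pi'',u)\}. \tag{8}$$

*Step 3: Undo the resampling.* Condition on the three Poisson processes and apply Lemma 3.1 with $B_k=A_{v_k}$. Then condition on $(\omega,\Pi'')$ and apply Lemma B.1 with $t=1-\rho$. The weight $w$ is a function of $(\Pi,\omega)$, and (6) gives the conditions of both lemmas. We obtain

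$$E\{w\,\tilde X_j(\Pi'+\Pi'',u)\}\le E\{w\,\tilde X_j(\Pi'+\Pi'',\omega)\}\le E\{w\,\tilde X_j(\Pi+\Pi'',\omega)\}. \tag{9}$$

The process $\Pi+\Pi''$ has intensity $(c+\rho)\nu$, so the last expression equals

$$\tilde p_j(c+\rho)-E\{b_{K_j}\mathbb 1(j\in I)\,\tilde X_j(\Pi+\Pi'',\omega)\}.$$

Finally, $\tilde X_j(\Pi+\Pi'',\omega)\ge\tilde X_j(\Pi,\omega)=\mathbb 1(j\in\tilde I)$. Combining this with (7)–(9) proves the lemma. ∎

### B.5 Proof of Theorems 3.1 and 3.2

Take $\tilde\varphi=\varphi$ in Lemma B.2. Then $\tilde I=I$, which gives (4). If $\rho\ge a_1\ge a_2\ge\cdots$, then $b_k=a_k$, and $E\{a_{K_j}\mathbb 1(j\in I)\}=P(A_j=1)$. This proves Theorem 3.2.

The case rule is the sequential rule $A_{v_k}=\mathbb 1(\xi_{v_k}\le\rho)$, for which $a_k=\rho$ and $P(A_j=1)=\rho p_j$. This gives (3), and summing over $j$ completes the proof of Theorem 3.1. ∎

### B.6 Proof of Propositions 3.1 and 3.2

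For Proposition 3.1, draw an arc from $v$ to each member of $N_v$. Let $C_j$ consist of $j$ and all households with a directed path to $j$. Then $p_j(c)=1-E\exp(-c\sum_{k\in C_j}h_k)$. This is concave in $c$, so

$$\Delta_j(\rho)\le\rho\,p_j'(1)=\rho\sum_kh_k\,P(j\notin I,\ k\in C_j). \tag{10}$$

Fix a set $C\ni j$ and a household $k\notin C$. The event $\{C_j=C,\ j\notin I\}$ is the intersection of two events:

- $F_1$: every member of $C$ reaches $j$ within $C$, and $C$ receives no introduction;
- $F_2$: no arc enters $C$ from outside.

On $F_1\cap F_2$, nobody in $C$ is sick. So $k\in I$ only if $k$ is reached from an introduction by a path outside $C$. Call this last event $F_3$.

The event $F_1$ depends on the inputs of $C$, whereas $F_2$ and $F_3$ depend on the other inputs. Also, $F_2$ is decreasing and $F_3$ is increasing. Harris's inequality (Harris, 1960) states that a decreasing event and an increasing event of independent real variables are nonpositively correlated. Hence $P(F_1\cap F_2\cap F_3)\le P(F_1\cap F_2)\,p_k$.

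If $k\in C_j$ and $j\notin I$, then $k\notin I$. Summing over $C$ therefore gives $P(j\notin I,\ k\in I)\le p_kP(j\notin I,\ k\notin C_j)$. It follows that

$$\operatorname{Cov}(Y_j,Y_k)=p_kP(j\notin I)-P(j\notin I,\ k\in I)\ge p_kP(j\notin I,\ k\in C_j).$$

Insert this and $h_k\le\varepsilon p_k$ into (10). Summing over $j$ gives the second bound.

For Proposition 3.2, condition on the severities $W$ and $W'$ of the two seasons and apply Lemma B.2. Outbreaks built from common inputs are nested in severity, so

$$E\big(|I\cap\tilde I|\,\big|\,W,W'\big)=\min\{m(W),m(W')\}.$$

Its mean is $E(S)-\tfrac12E|m(W)-m(W')|=(1-G)E(S)$. Summing over $j$ and averaging gives the bound. If each $\varphi_j$ depends on $W$ alone, then $\Delta_j=0$, and the cases averted are exactly the protected members of $I\cap\tilde I$. This gives equality. ∎

### B.7 Proof of Theorem 3.3

(a) Given a list $I$, make its members carriers, listed in the given order, and set $\varphi_j\equiv0$ for all other households. The survey returns this list with certainty. For $j\in I$, we have $p_j=1$ and $r_j=1-P(A_j=1)$. Both claims follow.

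(b) Fix $s\ge1$, and let $\alpha_j$ be the probability that the rule protects $j$ when $S=s$. Apply the construction in (a) to the $s$ households with the smallest $\alpha_j$. Their average $\alpha_j$ must be at least $\rho$, so $\sum_j\alpha_j\ge\rho n$.

(c) Choose $m\le k$ with $a_m=\min(a_1,\dots,a_k)$. Let households $1,\dots,k-1$ be carriers, list cases by index, and let households after $k$ never be sick. Take $j=k$.

If $m=k$, make $j$ a carrier. Then $p_j=1$ and $p_j-r_j=a_k$. If $m<k$, let household $m$ infect $j$ with probability $\delta$, and give $j$ no other source. Then $p_j=\delta$ and $r_j=\delta(1-a_m)(1-\delta a_k)$, so $p_j-r_j\le(a_m+\delta)p_j$.

If the sequence is not nonincreasing, choose $k$ with $a_m<a_k$ and take $\delta<a_k-a_m$. Then $p_j-r_j<a_kp_j=P(A_j=1)$. The converse is Theorem 3.2 with $\rho=1$ and $\nu=0$. ∎

### B.8 Proof of Proposition 4.1

Suppose $m$ households are unprotected and $m/n\to\eta$. Building the outbreak examines each pair of households at most once. So the outbreak has the law of the union of those components of the random graph $G(m,\lambda/n)$ that receive an introduction.

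Let $z(\eta)$ be the largest solution of $z=\eta(1-e^{-\lambda z})$. We use two standard facts (Erdős and Rényi, 1960). The largest component has $z(\eta)n+o_P(n)$ vertices. The components of size at most $B$ together contain $\{\eta-z(\eta)-\epsilon_B\}n+o_P(n)$ vertices, where $\epsilon_B\to0$ as $B\to\infty$.

At any shock level $c>0$, a component of linear size receives an introduction with probability tending to one. A component of size at most $B$ does so with probability at most $cBn^{-1/2}$. Hence the expected sick share tends to $z(\eta)$, and $z(1)=p$. The convergence is uniform in $m/n$, because the expected share is monotone in $m$ and $z$ is continuous.

Put

$$g(z)=\frac{z}{1-e^{-\lambda z}}=\frac z2+\frac z2\coth\frac{\lambda z}2,\qquad g(0)=\frac1\lambda.$$

Then $g(p)=1$, and $g'\ge1/2$ because $x\coth x$ increases on $(0,\infty)$. We have $\eta=g(z(\eta))$ when $z(\eta)>0$, and $\eta\le g(0)$ otherwise. Thus

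$$1-\eta\ge g(p)-g(z(\eta))\ge\{p-z(\eta)\}/2,$$

which is the claim. ∎

### B.9 Proof of Corollaries 5.1–5.3

*Corollary 5.1.* Put $\bar p=E(S)/n$, and let $\rho^*$ be the smallest $\rho\in[0,1]$ with $(1-\rho)\bar p\le1-\mathcal T-e$. Couple all case rules through $A_j=\mathbb 1(j\in I,\ \xi_j\le\rho)$.

For fixed $\rho$, the block case counts in either season are independent. They lie in $[0,n_i]$, where the block sizes satisfy $\sum_in_i^2\le Mn$. By Hoeffding's inequality (Hoeffding, 1963), a one-sided deviation of their sum by more than $ne$ has probability at most $\exp(-2ne^2/M)=\delta/2$.

So, with probability at least $1-\delta$, two things hold. First, $S/n+e\ge\bar p$, which implies $\hat\rho\ge\rho^*$. Second, by Theorem 3.1, the next season's sick share under $\rho^*$ is at most

$$(1-\rho^*)\bar p+n^{-1}\sum_j\Delta_j(\rho^*)+e\le1-\mathcal T+n^{-1}\sum_j\Delta_j(\rho^*).$$

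Raising $\rho^*$ to $\hat\rho$ cannot raise the sick share or lower $\Delta_j$. The expected coverage given the survey is $\hat\rho S/n\le\hat\rho(S/n+e)=(\mathcal T-\bar Y+2e)_+$.

*Corollary 5.2.* Exposures are the same as with fully protective facilities, but now every exposed household is sick. The risk of $j$ is therefore

$$E\,x_j(R)=r_j+E\{A_jx_j(R)\}\le r_j+\rho p_j^2.$$

Apply (3).

*Corollary 5.3.* Let $r_{j,\ell}(c)$ be the risk at shock level $c$ after $\ell$ rounds, all of which took place at level $1$. Condition on the facilities installed so far, and set $\varphi_v\equiv0$ for their owners. The resulting model satisfies (A1)–(A3). Averaging (4) gives, for $c\ge1$,

$$r_{j,\ell+1}(c)\le r_{j,\ell}(c+\rho)-\rho\,r_{j,\ell}(1).$$

Iterating yields

$$r_{j,L}(1)+\rho\sum_{\ell=0}^{L-1}r_{j,\ell}(1)\le p_j(1+L\rho).$$

The second term on the left is $\tau_{j,L}$. It is at least $L\rho\,r_{j,L}(1)$, because risks decrease with $\ell$. This proves both displayed bounds. Without shocks, risks do not depend on $c$, and the recursion becomes $r_{j,\ell+1}\le(1-\rho)r_{j,\ell}$. ∎
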